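# A Short Proof of Stability for Diffusion Learning Over Competing Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we revisit a game between two networks whose agents learn by diffusion with a constant step size $\mu$. Zhao, Cai, and Sayed showed that, under strong monotonicity, the network centroids approach the Nash equilibrium with mean-square error $O(\mu)$. Their argument passes through within-team consensus, cross-team consensus, and a perturbed recursion for the centroids. We give a proof that needs none of these stages. It measures the error of the entire network in one weighted norm, expands one square, and arrives at the scalar inequality familiar from centralized stochastic gradient methods. The resulting bound holds from the first iteration and does not require bounded gradient disagreement.**

***Index Terms*—Competing networks, diffusion learning, Nash equilibrium, mean-square stability, Lyapunov equation**

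## I. Introduction

Competing networks model teams whose members cooperate with one another while playing against a rival team. No agent knows the objective of its whole team, and each agent observes only some of its opponents. The work [1] showed that a diffusion strategy nevertheless brings both teams within mean-square error $O(\mu)$ of the Nash equilibrium. This paper gives a short and self-contained proof of that theorem.

Existing analyses of this problem begin with consensus. The work [3] shows that the agents cluster around their team centroids, which approximately follow a centralized recursion. The work [1] proceeds from two consensus lemmas and a lemma on the centroid dynamics to the stability theorem, with most proofs omitted. Its journal version [2] contains the only complete proof known to us, and devotes three appendices to it (B–D). In both [1] and [2], the consensus stage assumes that local and global gradients differ by a uniformly bounded amount, and its conclusion applies after an initial transient. The work [4] determines the centroid bias of a related algorithm for quadratic zero-sum games.

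Our tools come from neighboring problems. The works [5]–[7] on Nash equilibrium seeking use the idea that monotonicity holds when the agents agree, and that mixing compensates for its failure elsewhere. The closest of these is [7], which proves a contraction in a Perron-weighted norm through a $2\times2$ matrix bound. It treats exact gradients, combination matrices with positive diagonal, and an iteration that has the equilibrium as a fixed point. None of these properties is assumed here. The series that defines our norm is the classical solution of a discrete Lyapunov equation. The work [8] applies such a series to the disagreement in gradient tracking, derives coupled centroid and disagreement recursions, and combines them with a weight that depends on the step size. Weighted energy arguments, and analyses without uniformly bounded gradient disagreement, are well established for cooperative networks [9], [10].

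This work makes three contributions: 1) we prove the theorem of [1] from a single scalar recursion, without separate estimates for the disagreement and the centroid; 2) we remove the bounded gradient disagreement assumption and obtain a bound at every iteration; and 3) we show that the same proof covers the weakly connected algorithm of [2] without its zero-sum restriction. The only nonelementary results used are the Perron–Frobenius theorem and Banach's fixed-point theorem.

## II. Problem Formulation

### *A. Two-Network Game Setting*

We adopt the model of [1]. Team 1 consists of the agents $\mathcal N^{(1)}=\{1,\dots,K_1\}$ and selects $x\in\mathbb R^{M_1}$. Team 2 consists of the $K_2$ agents $\mathcal N^{(2)}=\{K_1+1,\dots,K\}$ and selects $y\in\mathbb R^{M_2}$. Agent $k$ has a differentiable risk $J_k(x,y)$, and the teams solve

$$\min_x J^{(1)}(x,y),\qquad \min_y J^{(2)}(x,y),\qquad J^{(t)}\triangleq\sum_{k\in\mathcal N^{(t)}}p_kJ_k \tag{1}$$

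with weights $p_k$ specified in Section II-B. With $M=M_1+M_2$, let

$$z\triangleq\begin{bmatrix}x\\y\end{bmatrix}\in\mathbb R^M,\qquad F(z)\triangleq\begin{bmatrix}\nabla_xJ^{(1)}(x,y)\\ \nabla_yJ^{(2)}(x,y)\end{bmatrix} \tag{2}$$

Throughout, $\|\cdot\|$ denotes the Euclidean norm or its induced matrix norm.

**Assumption 1** (Strong monotonicity)**.** *There is $\nu>0$ such that, for all $z_1,z_2\in\mathbb R^M$,*

$$(z_1-z_2)^\top\big(F(z_1)-F(z_2)\big)\ge\nu\|z_1-z_2\|^2 \tag{3}$$

A point $z^\star=\mathrm{col}\{x^\star,y^\star\}$ is a Nash equilibrium if, for all $x$ and $y$,

$$J^{(1)}(x^\star,y^\star)\le J^{(1)}(x,y^\star),\qquad J^{(2)}(x^\star,y^\star)\le J^{(2)}(x^\star,y) \tag{4}$$

The next fact is standard. Its Lipschitz hypothesis follows from Assumption 3 below.

**Lemma 1** (Nash equilibrium)**.** *If Assumption 1 holds and $F$ is $L$-Lipschitz, then the game has exactly one Nash equilibrium $z^\star$, and $F(z^\star)=0$.*

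*Proof.* By (3), the functions $J^{(1)}(\cdot,y)$ and $J^{(2)}(x,\cdot)$ have monotone gradients and are therefore convex. Hence (4) is equivalent to $F(z^\star)=0$. Also by (3), the map $z\mapsto z-(\nu/L^2)F(z)$ multiplies squared distances by at most $1-\nu^2/L^2<1$. By Banach's theorem, it has exactly one fixed point. ☐

### *B. Network Formulation*

Team $t$ combines its iterates through a nonnegative matrix $A^{(t)}=[a^{(t)}_{\ell k}]\in\mathbb R^{K_t\times K_t}$. It observes the other team $t'$ through a nonnegative matrix $C^{(t't)}=[c_{\ell k}]\in\mathbb R^{K_{t'}\times K_t}$.

**Assumption 2** (Connectivity)**.** *Every column of $A^{(1)}$, $A^{(2)}$, $C^{(12)}$, and $C^{(21)}$ sums to one, and $A^{(1)}$ and $A^{(2)}$ are primitive.*

By the Perron–Frobenius theorem [11, Ch. 8], the eigenvalue $1$ of $A^{(t)}$ is simple and all other eigenvalues have modulus less than one. The corresponding eigenvector $p^{(t)}$, normalized to sum to one, is positive, and

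$$\big(A^{(t)\top}\big)^n\to\mathbb 1p^{(t)\top}\quad\text{at a geometric rate} \tag{5}$$

The weights in (1) are the entries of $p\triangleq\mathrm{col}\{p^{(1)},p^{(2)}\}$.

## III. Algorithm Description

The diffusion algorithm of [1] starts from zero iterates at time $-1$. At each time $i\ge0$, agent $k\in\mathcal N^{(1)}$ observes its opponents, adapts, and combines:

$$\boldsymbol y^1_{k,i-1}=\sum_{\ell\in\mathcal N^{(2)}}c_{\ell k}\,\boldsymbol y^2_{\ell,i-1} \tag{6a}$$

$$\boldsymbol\phi_{k,i}=\boldsymbol x^1_{k,i-1}-\mu\,\widehat{\nabla_x}J_k(\boldsymbol x^1_{k,i-1},\boldsymbol y^1_{k,i-1}) \tag{6b}$$

$$\boldsymbol x^1_{k,i}=\sum_{\ell\in\mathcal N^{(1)}}a^{(1)}_{\ell k}\,\boldsymbol\phi_{\ell,i} \tag{6c}$$

The superscript indicates the team that holds a variable, and the hat denotes a stochastic gradient. Team 2 simultaneously performs the same steps with the teams, and $x$ and $y$, interchanged. The quantity of interest is the centroid

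$$\boldsymbol z_{c,i}\triangleq\mathrm{col}\Big\{\sum_{k\in\mathcal N^{(1)}}p_k\boldsymbol x^1_{k,i},\ \sum_{k\in\mathcal N^{(2)}}p_k\boldsymbol y^2_{k,i}\Big\} \tag{7}$$

We collect the agents' own strategies in $\boldsymbol{\mathcal Z}_i\triangleq\mathrm{col}\{\boldsymbol x^1_{1,i},\dots,\boldsymbol x^1_{K_1,i},\boldsymbol y^2_{K_1+1,i},\dots,\boldsymbol y^2_{K,i}\}$ and introduce

$$\begin{aligned}
W&\triangleq\mathrm{diag}\{A^{(1)\top}\otimes I_{M_1},\ A^{(2)\top}\otimes I_{M_2}\}&&\text{(combination)}\\
S&\triangleq\mathrm{diag}\{\mathbb 1_{K_1}\otimes I_{M_1},\ \mathbb 1_{K_2}\otimes I_{M_2}\}&&\text{(copying to all teammates)}\\
R&\triangleq\mathrm{diag}\{p^{(1)\top}\otimes I_{M_1},\ p^{(2)\top}\otimes I_{M_2}\}&&\text{(centroid)}\\
D&\triangleq I-SR&&\text{(disagreement)}
\end{aligned} \tag{8}$$

Assumption 2 and the definition of $p$ give

$$RS=I,\qquad WS=S,\qquad RW=R \tag{9}$$

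and (5) then gives

$$DW^n=W^n-SR\to0\quad\text{at a geometric rate} \tag{10}$$

Next, let $g(u)=\mathrm{col}\{g_k(u)\}_{k=1}^K$ collect the exact gradients when the network is in the state $Sz^\star+u=\mathrm{col}\{x_1,\dots,x_{K_1},y_{K_1+1},\dots,y_K\}$:

$$g_k(u)\triangleq\begin{cases}\nabla_xJ_k\big(x_k,\ \sum_{\ell\in\mathcal N^{(2)}}c_{\ell k}y_\ell\big),&k\in\mathcal N^{(1)}\\[3pt] \nabla_yJ_k\big(\sum_{\ell\in\mathcal N^{(1)}}c_{\ell k}x_\ell,\ y_k\big),&k\in\mathcal N^{(2)}\end{cases} \tag{11}$$

When $u=Sz$, every gradient is evaluated at $z^\star+z$, because $\sum_\ell c_{\ell k}=1$. Therefore,

$$R\,g(Sz)=F(z^\star+z)\qquad\text{for all }z\in\mathbb R^M \tag{12}$$

Since $WS=S$, the network error $\boldsymbol e_i\triangleq\boldsymbol{\mathcal Z}_i-Sz^\star$ satisfies

$$\boldsymbol e_i=W\big(\boldsymbol e_{i-1}-\mu\,g(\boldsymbol e_{i-1})-\mu\,\boldsymbol s_i\big),\qquad \boldsymbol e_{-1}=-Sz^\star \tag{13}$$

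Here $\boldsymbol s_i=\mathrm{col}\{\boldsymbol s_{k,i}\}_{k=1}^K$ collects the differences between the stochastic and exact gradients. Note that $R\boldsymbol e_i=\boldsymbol z_{c,i}-z^\star$.

## IV. Convergence Analysis

### *A. Assumptions*

The following are Assumptions 3 and 5 of [1].

**Assumption 3** (Lipschitz gradients)**.** *For every agent $k$, for $w\in\{x,y\}$, and for all arguments,*

$$\|\nabla_wJ_k(x_1,y_1)-\nabla_wJ_k(x_2,y_2)\|\le L_f\big(\|x_1-x_2\|+\|y_1-y_2\|\big) \tag{14}$$

In particular, $F$ is Lipschitz. So is $g$, since each $g_k$ is a Lipschitz gradient composed with an affine map.

**Assumption 4** (Gradient noise process)**.** *Let $\boldsymbol{\mathcal F}_{i-1}$ be generated by the iterates up to time $i-1$. The error $\boldsymbol s_{k,i}$ of any stochastic partial gradient computed by agent $k$ at time $i$ satisfies*

$$\mathbb E\{\boldsymbol s_{k,i}\mid\boldsymbol{\mathcal F}_{i-1}\}=0,\qquad \mathbb E\{\|\boldsymbol s_{k,i}\|^2\mid\boldsymbol{\mathcal F}_{i-1}\}\le\sigma^2 \tag{15}$$

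The works [1], [2] also impose the following condition, which we do not use:

$$\|\nabla_wJ_k(x,y)-\nabla_wJ^{(t)}(x,y)\|\le G\qquad\text{for all }x,\ y,\text{ and }k\in\mathcal N^{(t)} \tag{16}$$

### *B. Main Results*

We measure a network vector by its centroid together with all the disagreement it would display under repeated combination. Let

$$\Sigma\triangleq R^\top R+\sum_{n=0}^\infty(DW^n)^\top DW^n \tag{17}$$

where the series converges by (10). Writing $\langle u,v\rangle_\Sigma\triangleq u^\top\Sigma v$, we have

$$\|u\|_\Sigma^2=\|Ru\|^2+\|Du\|^2+\|DWu\|^2+\|DW^2u\|^2+\cdots \tag{18}$$

**Lemma 2** (Weighted norm)**.** *Under Assumption 2, $\Sigma$ is positive definite and, for all $u$, $v$, and $z$,*

$$\|Wu\|_\Sigma^2=\|u\|_\Sigma^2-\|Du\|^2 \tag{19}$$

$$\langle Sz,v\rangle_\Sigma=z^\top Rv,\qquad \|Sz\|_\Sigma=\|z\| \tag{20}$$

*Proof.* If (18) vanishes, then $u=SRu+Du=0$. Replacing $u$ by $Wu$ in (18) preserves the first term, since $RW=R$, and shifts the others by one position. This proves (19). Relation (20) follows from $RS=I$ and $DW^nS=DS=0$. ☐

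**Theorem 1** (Mean-square-error stability)**.** *Under Assumptions 1–4, there is a constant $\beta>0$, independent of $\mu$ and $i$, such that for all $0<\mu\le\nu/\beta$ and all $i\ge0$,*

$$\mathbb E\|\boldsymbol z_{c,i}-z^\star\|^2\le\mathbb E\|\boldsymbol e_i\|_\Sigma^2\le(1-\mu\nu)^{i+1}\|z^\star\|^2+\frac{\beta}{\nu}\,\mu \tag{21}$$

*In particular,*

$$\limsup_{i\to\infty}\mathbb E\|\boldsymbol z_{c,i}-z^\star\|^2\le O(\mu) \tag{22}$$

*Proof.* We first bound the cross term that appears when (13) is squared. Write it as

$$\langle Wu,Wg(u)\rangle_\Sigma=\nu\|u\|_\Sigma^2+u^\top h(u),\qquad h(u)\triangleq W^\top\Sigma Wg(u)-\nu\Sigma u \tag{23}$$

The map $h$ is Lipschitz, say with constant $L_h$. Given $u$, set $z=Ru$ and $\bar u=Sz=u-Du$. By (9), (20), and (12),

$$\bar u^\top h(\bar u)=\langle Sz,Wg(Sz)\rangle_\Sigma-\nu\|z\|^2=z^\top F(z^\star+z)-\nu\|z\|^2\ge0 \tag{24}$$

where the inequality is (3) with $F(z^\star)=0$. Subtracting this nonnegative number from $u^\top h(u)$ and applying the Cauchy–Schwarz inequality gives

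$$u^\top h(u)\ \ge\ (Du)^\top h(u)+\bar u^\top\big(h(u)-h(\bar u)\big)\ \ge\ -m(u)\,\|Du\| \tag{25}$$

where $m(u)\triangleq\|h(u)\|+L_h\|SRu\|$.

We now square (13), with $u=\boldsymbol e_{i-1}$. By (15) and (19), the noise has zero conditional mean and $\mathbb E\{\|W\boldsymbol s_i\|_\Sigma^2\mid\boldsymbol{\mathcal F}_{i-1}\}\le\|\Sigma\|K\sigma^2$. Setting $q(u)\triangleq\|Wg(u)\|_\Sigma^2+\|\Sigma\|K\sigma^2$, we obtain

$$\begin{aligned}
\mathbb E\{\|\boldsymbol e_i\|_\Sigma^2\mid\boldsymbol{\mathcal F}_{i-1}\}
&\le\|Wu\|_\Sigma^2-2\mu\langle Wu,Wg(u)\rangle_\Sigma+\mu^2q(u)\\
&\overset{(a)}{\le}(1-2\mu\nu)\|u\|_\Sigma^2-\|Du\|^2+2\mu\,m(u)\|Du\|+\mu^2q(u)\\
&\overset{(b)}{\le}(1-2\mu\nu)\|u\|_\Sigma^2+\mu^2\big(m(u)^2+q(u)\big)
\end{aligned} \tag{26}$$

Step (a) uses (19), (23), and (25). Step (b) uses $-a^2+2ab\le b^2$.

The maps $g$ and $h$ are Lipschitz and do not depend on $\mu$, and $\Sigma$ is positive definite. Hence there is a constant $\beta\ge\nu^2$, independent of $\mu$, such that $m(u)^2+q(u)\le\beta(1+\|u\|_\Sigma^2)$ for all $u$. Taking expectations in (26) gives

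$$\mathbb E\|\boldsymbol e_i\|_\Sigma^2\le(1-2\mu\nu+\beta\mu^2)\,\mathbb E\|\boldsymbol e_{i-1}\|_\Sigma^2+\beta\mu^2 \tag{27}$$

For $0<\mu\le\nu/\beta$, the factor in parentheses is at most $1-\mu\nu\in[0,1)$. Iterating from $\|\boldsymbol e_{-1}\|_\Sigma=\|z^\star\|$ and summing the geometric series yields the second inequality in (21). The first holds because $\|R\boldsymbol e_i\|\le\|\boldsymbol e_i\|_\Sigma$ by (18). ☐

Relation (22) is Theorem 1 of [1], obtained here with one assumption fewer.

**Remark.** Step (b) replaces the consensus analysis. Combination removes the energy $\|Du\|^2$, while the failure of monotonicity adds at most $2\mu\,m(u)\|Du\|$. The net increase is at most $\mu^2m(u)^2$ whatever the value of $\|Du\|$, so we never need to know that the agents are close to agreement. In [1], [2], that closeness is proved first and then used to write the centroid recursion with a perturbation of mean square $O(\mu^2)$. The perturbation must then be analyzed further, since a constant perturbation of that size would move the limit by $O(1)$. The price of our shortcut is that $\beta$ does not separate the effects of noise, heterogeneity, and topology. Statement (22) does not ask for this separation.

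### *C. Consequences*

The results below play no part in the proof of Theorem 1. The first recovers the consensus lemmas of [1] from the theorem.

**Corollary 1** (Consensus)**.** *Under the conditions of Theorem 1, every local strategy and every observation (6a), in either team, is within mean-square error $O(\mu^2)$ of the corresponding centroid, uniformly in $i$.*

*Proof.* Unrolling (13) and using $DW^nS=0$ gives

$$\boldsymbol{\mathcal Z}_i-S\boldsymbol z_{c,i}=D\boldsymbol e_i=-\mu\sum_{j=0}^iDW^{i-j+1}\big(g(\boldsymbol e_{j-1})+\boldsymbol s_j\big) \tag{28}$$

By (21), $\mathbb E\|\boldsymbol e_j\|_\Sigma^2\le\|z^\star\|^2+1$. The terms in parentheses therefore have second moments bounded uniformly in $j$ and $\mu$. Minkowski's inequality and (10) give $\mathbb E\|D\boldsymbol e_i\|^2=O(\mu^2)$. The observations are convex combinations of local strategies and inherit this bound. ☐

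The second result concerns the ATC-ITC algorithm of [2], in which some agents may have no link to the opposing team. There, the matrix

$$C=\begin{bmatrix}C^{(1)}&C^{(12)}\\C^{(21)}&C^{(2)}\end{bmatrix} \tag{29}$$

is left-stochastic, with irreducible diagonal blocks and nonzero off-diagonal blocks. The estimates of the opponent start at zero, and (6a) is replaced by

$$\boldsymbol y^1_{k,i}=\sum_{\ell\in\mathcal N^{(2)}}c_{\ell k}\boldsymbol y^2_{\ell,i}+\sum_{\ell\in\mathcal N^{(1)}}c_{\ell k}\Big(\boldsymbol y^1_{\ell,i-1}+\mu\widehat{\nabla_y}J_\ell(\boldsymbol x^1_{\ell,i-1},\boldsymbol y^1_{\ell,i-1})\Big) \tag{30}$$

with the symmetric rule for Team 2. Theorem 1 of [2] treats this algorithm for zero-sum games satisfying (16). Neither restriction is needed.

**Corollary 2** (Weak cross-team topology)**.** *Let Assumptions 1–4 hold, with the conditions on $C^{(12)}$ and $C^{(21)}$ replaced by those on (29). Then ATC-ITC satisfies (22) for sufficiently small $\mu$.*

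*Proof.* Stack all $K$ copies of $x$, with Team 1 first, followed by all $K$ copies of $y$, with Team 2 first. The error then obeys (13) with $W=\mathrm{diag}\{W_x\otimes I_{M_1},W_y\otimes I_{M_2}\}$, where

$$W_x=\begin{bmatrix}A^{(1)\top}&0\\C^{(12)\top}A^{(1)\top}&C^{(2)\top}\end{bmatrix} \tag{31}$$

and $W_y$ is defined symmetrically. The map $g$ now collects both partial gradients of each agent at its local copies, with a minus sign for the opponent's variable. It is Lipschitz, and the noise has conditional variance at most $2K\sigma^2$.

The matrix $C^{(2)}$ is irreducible, its column sums are at most one, and at least one of them is smaller. Its spectral radius is therefore less than one [11, Ch. 8]. Thus $W_x$ has a simple eigenvalue $1$, with right eigenvector $\mathbb 1_K$ and left eigenvector $\mathrm{col}\{p^{(1)},0\}$, and its other eigenvalues have modulus less than one. The same reasoning applies to $W_y$.

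Let $S$ copy $x$ and $y$ to all $K$ agents, and let $R$ return the centroid (7). Then (9), (10), and (12) hold. These relations and (13) are the only properties of the network used in Lemma 2 and Theorem 1, so both proofs apply with $2K\sigma^2$ in place of $K\sigma^2$. ☐

## V. Illustrative Example

We examine a version of the regularized bilinear game of [1] that can be solved in closed form. Let $M_1=M_2$ and

$$J_k(x,y)=\pm\big(x^\top y+\|x\|^2-\|y\|^2\big) \tag{32}$$

with the plus sign for Team 1 and the minus sign for Team 2. Then $F(z)=\mathrm{col}\{2x+y,\,2y-x\}$, $\nu=2$, and $z^\star=0$. Take $C^{(t't)}=p^{(t')}\mathbb 1^\top$. Let the gradient errors be zero-mean and independent across agents and time, with $\mathbb E\|\boldsymbol s_{k,i}\|^2=\sigma^2>0$. Algorithm (6) gives $\boldsymbol z_{c,i}=\boldsymbol z_{c,i-1}-\mu F(\boldsymbol z_{c,i-1})-\mu R\boldsymbol s_i$, so that

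$$\mathbb E\|\boldsymbol z_{c,i}\|^2=(1-4\mu+5\mu^2)\,\mathbb E\|\boldsymbol z_{c,i-1}\|^2+\mu^2\sigma^2\|p\|^2 \tag{33}$$

This identity has the form of (27), with the same first-order coefficient $2\nu=4$. For $0<\mu<4/5$, the error tends to $\mu\sigma^2\|p\|^2/(4-5\mu)$. The order in (22) therefore cannot be improved.

Now replace $\|x\|^2$ by $d_k\|x\|^2$ in the risks of Team 1, where $\sum_{k\in\mathcal N^{(1)}}p_kd_k=1$ and the $d_k$ are not all equal. The operator $F$ is unchanged, but the gradient disagreement $2|d_k-1|\,\|x\|$ is unbounded for some $k$. This game violates (16) and is still covered by Theorem 1.

## VI. Conclusion

In this work, we derived the mean-square stability of diffusion learning over competing networks from one scalar inequality. In the norm (18), the combination step dissipates exactly the squared disagreement, which absorbs the loss of monotonicity up to a term of order $\mu^2$. The argument needs no consensus estimate, no initial transient, and no bound on the gradient disagreement. A natural next step is to treat time-varying topologies by means of a time-varying norm, as in [8].
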